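# DEPTH: Minimax Group Network Inference without Eigenvalue Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether given nodes of a large network connect in the same way is a basic problem of local network inference. The SIMPLE-RC test of Fan, Fan, Lv and Yang (2022) treats a group of nodes and a non-sharp null, and it copes with weak spikes by discarding them. Its power is guaranteed only when the nodes differ along the retained eigenvectors. We ask what can be tested when nothing is assumed about the sizes or gaps of the eigenvalues. For a network with $n$ nodes and rank $K$, we determine the minimax separation rate up to constants, jointly in the rank, the sparsity, the group size $m$ and the tolerance of the null. For a sharp null and moderate $K$, the strong-signal rate $\sqrt{K/m}$ is replaced by $K$ for all $m\le n/K^2$, so that a group is no more informative than a pair. For larger groups the rate falls to $(Kn/m)^{1/3}$ in assortative networks and to $K^{1/2}(n/m)^{1/4}$ in general. A non-sharp null takes this gain back gradually, and we find the exact tradeoff, including its logarithmic factor. The rates are attained by a polynomial-time deflated path test of homogeneity (DEPTH), with or without degree heterogeneity.

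*MSC subject classifications.* Primary 62F03; secondary 62C20.

*Keywords.* Local network inference, group testing, weak signals, non-sharp nulls, minimax separation.

## 1. Introduction

Most statistical theory for networks concerns global features, such as the communities or their number. Local inference concerns a few nodes chosen in advance. The SIMPLE test of Fan, Fan, Han and Lv [10] compares the membership profiles of two nodes through their entries in the spiked eigenvectors. Fan, Fan, Lv and Yang [11] extended it to groups, non-sharp nulls and a diverging number $K$ of communities. Their SIMPLE-RC test keeps only the spikes well above the noise level, so its size does not depend on the remaining eigenvalues.

Its power does depend on them. The power theorems of [11] involve the smallest nonzero eigenvalue, and they assume that the retained eigenvectors carry a fixed share of the difference between the nodes. When $K$ diverges, there may be many weak spikes, each invisible in the spectrum, which together carry all of that difference. This raises a question. *With no condition on the sizes of the eigenvalues, how heterogeneous must a group be before some test can tell?*

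We answer it in this paper. Heterogeneity is measured by a quantity $S$, defined in (2), that plays the role of the noncentrality parameter of SIMPLE. The null is $S\le s_0$, and $s^*$ is the smallest value of $S$ that can be reliably distinguished from it. Let $q$ be the noise level, which is the square root of the degree scale. For assortative networks with $K\le q$, our main theorem gives the following orders, where $\bar s=K/\log^4(e+K\sqrt{m/n})$.

| Group size | Tolerance | Order of $s^*$ |
|---|---|---|
| $m\le n/K^2$ | any | $s_0+K$ |
| $m>n/K^2$ | $s_0\le\sqrt{n/m}$ | $(Kn/m)^{1/3}$ |
| $m>n/K^2$ | $\sqrt{n/m}<s_0\le\bar s$ | $K^{1/3}s_0^{2/3}/\log^{4/3}(e+s_0\sqrt{m/n})$ |
| $m>n/K^2$ | $s_0>\bar s$ | $s_0$ |

If all spikes are strong, a separation of $s_0+\sqrt{K/m}$ suffices. Weak spikes therefore cost a factor $\sqrt K$ even for a pair, and additional nodes do not help until $m$ reaches $n/K^2$. Beyond that point the weak spikes can be used collectively. A tolerance is free up to $\sqrt{n/m}$, which can be far below the sharp-null rate, and a larger tolerance has a polynomial price. We also treat assortative networks with $K>q$, where the rate eventually stops depending on $K$, and networks with eigenvalues of both signs, where the exponents change.

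The optimal test combines an eigenvector statistic with a count of paths from which the strong spikes have been regressed out. It needs neither $K$ nor any eigenvalue as input.

Section 2 gives the model. Section 3 presents the test and the theorems. Section 4 outlines the proofs and discusses related works. Complete proofs are in the Supplementary Material.

## 2. Model setting

Let $\mathbf X$ be the adjacency matrix of an undirected graph on $[n]$ without self loops, and let $\mathcal M\subset[n]$ be a given group of $m$ nodes. Node $i$ has a latent position $\xi_i$ in a probability space $(\Omega,\nu)$. The positions in $\mathcal M$ are fixed and arbitrary, and the others are drawn independently from $\nu$. Given the positions, the edges are independent with
$$
\mathbb P\{X_{ij}=1\}=\theta f(\xi_i,\xi_j),\qquad f(x,y)=q^{-1}\phi(x)^T\Lambda\phi(y),\qquad q=\sqrt{n\theta}. \tag{1}
$$
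Here $\theta\in(0,1]$ is a known upper bound on the edge probabilities, so $0\le f\le1$. The coordinates of $\phi$ are at most $K$ orthonormal functions in $L^2(\nu)$, and $\Lambda=\mathrm{diag}(\lambda_k)$. Thus $\lambda_k$ is the population version of the signal-to-noise ratio $d_k/q$ of [11].

Fix a constant $\mu\ge1$. Let $\mathcal F_2$ be the class of all such models that satisfy
$$
\|\phi(x)\|^2\le\mu K\quad\text{for all }x\in\Omega,
$$
and let $\mathcal F_1\subset\mathcal F_2$ be the assortative models, those with $\Lambda\succeq0$. The displayed bound says that the eigenvectors are delocalized. The eigenvalues may be arbitrarily small or close to each other.

Model (1) is the generalized random dot product graph [21]. It contains the degree-corrected mixed membership (DCMM) model, in which $\xi=(\vartheta,\boldsymbol\pi)$ and $f(\xi,\xi')=\vartheta\vartheta'\boldsymbol\pi^T\mathbf P\boldsymbol\pi'$. In that model delocalization holds if the $\vartheta$'s are comparable and $\|(\mathbb E\boldsymbol\pi\boldsymbol\pi^T)^{-1}\|\lesssim K$. These are population forms of assumptions in [11], where $\mathbf P$ is also taken to be positive definite.

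Without eigenvalue conditions, $\mathbf P$ may be nearly constant, and then no distance between the $\boldsymbol\pi_i$ is testable. We therefore compare connection probabilities. Writing $\mathrm{avg}$ for the average over pairs $\{i,j\}\subset\mathcal M$, define
$$
S=q^2\,\mathrm{avg}\,\|f(\xi_i,\cdot)-f(\xi_j,\cdot)\|_{L^2(\nu)}^2=\mathrm{avg}\,\|\Lambda\mathbf w_{ij}\|^2,\qquad \mathbf w_{ij}=\phi(\xi_i)-\phi(\xi_j). \tag{2}
$$
In a well-conditioned mixed membership model with fixed $K$, we have $S\asymp q^2\,\mathrm{avg}\|\boldsymbol\pi_i-\boldsymbol\pi_j\|^2$. We test
$$
H_0:S\le s_0\qquad\text{versus}\qquad H_a:S\ge s_1 .
$$
The *risk* of a test over a class is the sum of its largest type I and type II error probabilities. Let $s_r^*$ be the infimum of those $s_1>s_0$ for which some test has risk at most $1/10$ over $\mathcal F_r$.

Throughout, $C$ and $c$ are positive constants that may change from line to line. They are absolute unless stated otherwise. We write $\mathbf X[I,J]$ for a submatrix, $\mathbf A(l)$ for the $l$th row of $\mathbf A$, and $\mathbf A^\circ$ for $\mathbf A$ with its diagonal set to zero. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. All statements are for sufficiently large $n$.

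## 3. DEPTH for group network inference

### 3.1. Test statistics without degree heterogeneity

Fix $r\in\{1,2\}$ according to the class $\mathcal F_r$, and put
$$
\sigma=s_0+\sqrt{n/m},\qquad t=\frac{\sigma}{\log^2(e+s_0\sqrt{m/n})},\qquad L=\big\lceil c_0\log(e+s_0\sqrt{m/n})\big\rceil .
$$
The absolute constants $c_0\le1$ and $\kappa\ge1$ used in this section are fixed in the proofs.

Let $n_0=\lfloor n/8\rfloor$, $B=4L$, $b=\lfloor n_0/B\rfloor$ and $\gamma=n/b$. Outside $\mathcal M$, choose disjoint sets $I_0,J,J'$ of size $n_0$ and blocks $I_1,\dots,I_B$ of size $b$. The sets $J$ and $J'$ are needed only in Section 3.3.

*Strong spikes.* Let $\widehat{\mathbf V}$ collect the orthonormal eigenvectors of $\mathbf X[I_0,I_0]$ whose eigenvalues exceed $4q$ in magnitude, and let $\widehat K$ be their number. For $1\le a\le B$, define
$$
\mathbf F_a=\frac{\sqrt\gamma}{q}\mathbf X[I_a,I_0]\widehat{\mathbf V},\qquad \mathbf Q_a=(\mathbf I+\mathbf F_a\mathbf F_a^T)^{-1},\qquad \mathbf Y^a_{ij}=\sqrt{\gamma/\theta}\,\big(\mathbf X[I_a,i]-\mathbf X[I_a,j]\big).
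$$
Multiplication by $\mathbf Q_a$ gives the residual of a ridge regression on the spectral features $\mathbf F_a$. Our first statistic measures the part of the heterogeneity that these features explain:
$$
T_1=\mathrm{avg}\,(\mathbf Y^1_{ij})^T(\mathbf I-\mathbf Q_1)^\circ\,\mathbf Y^1_{ij}.
$$

*Weak spikes.* For a sequence $\mathbf a=(a_0,\dots,a_\ell)$ of distinct elements of $[B]$, set $\widetilde{\mathbf Q}_s=\mathbf Q_{a_s}$ if $r$ divides $s$, and $\widetilde{\mathbf Q}_s=\mathbf I$ otherwise. Define
$$
\Gamma_{\mathbf a}=\widetilde{\mathbf Q}_0\prod_{s=1}^{\ell}\Big(\frac\gamma q\,\mathbf X[I_{a_{s-1}},I_{a_s}]\,\widetilde{\mathbf Q}_s\Big),\qquad T_{\mathbf a}=\mathrm{avg}\,(\mathbf Y_{ij}^{a_0})^T\Gamma_{\mathbf a}\mathbf Y_{ij}^{a_\ell}.
$$
Let $T^{(\ell)}$ be the mean of $T_{\mathbf a}$ over all such sequences. With $\mathcal T_k$ the Chebyshev polynomials of the first kind, put
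$$
p(x)=\frac1L\sum_{k=1}^L\{1-\mathcal T_k(1-2x/\kappa)\}=\sum_{k=1}^Lp_kx^k,\qquad T_2=\sum_{k=1}^Lp_kT^{(rk)}.
$$
DEPTH rejects $H_0$ when
$$
T_1>C_*\Big(s_0+\sqrt{(\widehat K+1)/m}\Big)\qquad\text{or}\qquad T_2>C_*\sigma. \tag{3}
$$
Dynamic programming over subsets of the blocks computes $T_2$ in time $2^Bn^{O(1)}$. This is polynomial because $B=O(\log n)$.

**Condition 1.** We assume that

(i) (Sparsity) $q\ge(\log n)^2$.

(ii) (Rank) $K\ge2$ and $Kq=o(n)$. If $r=2$, then also $K\le q$.

(iii) (Group and tolerance) $2\le m\le n/2$ and $0\le s_0\le q^2$.

The bound on $s_0$ costs nothing, since $S\le q^2$ always. The weak spikes enter the power through
$$
A=\mathrm{avg}\,\mathbf w_{ij}^T\Lambda^{2-r}\mathbf w_{ij}.
$$
Let $K_0$ be the number of $k$ with $|\lambda_k|>1$.

**Theorem 1.** *Assume Condition 1 and fix $\alpha\in(0,1)$. There are constants $C_*$ and $C_2$, depending only on $\alpha$, such that the following holds uniformly over $\mathcal F_r$.*

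1. *If $S\le s_0$, then DEPTH rejects with probability at most $\alpha$.*
2. *DEPTH rejects with probability at least $1-\alpha$ if*
$$
S\ge C_2\Big\{s_0+\sqrt{(K_0+1)/m}+\min\big(A,\sqrt{At}\big)\Big\}. \tag{4}
$$

If every $|\lambda_k|$ exceeds a large constant, then $A$ is a small fraction of $S$, and (4) reduces to $S\gtrsim s_0+\sqrt{K/m}$. This is the rate of a chi-square test that knows the eigenvectors. Protection against weak spikes thus costs only a constant factor when there are none.

### 3.2. The minimax separation rate

Define
$$
\Psi_1=\min\big\{K,\ q,\ K^{1/3}t^{2/3},\ (qt)^{1/2}\big\},\qquad \Psi_2=\min\big\{K,\ (Kt)^{1/2}\big\}.
$$

**Theorem 2.** *Under Condition 1, for $r=1,2$,*
$$
s_r^*\asymp s_0+\Psi_r .
$$
*More precisely:*

1. *For each $\alpha$ there is $C=C(\alpha,\mu)$ such that DEPTH has risk at most $2\alpha$ over $\mathcal F_r$ whenever $s_1\ge C(s_0+\Psi_r)$.*
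2. *There is an absolute constant $c_*>0$ such that every test has risk at least $1/3$ over $\mathcal F_r$ whenever $s_0<s_1\le c_*\Psi_r$.*
3. *If $K\le\sqrt q$, part 2 remains true over the mixed membership models in $\mathcal F_r$ that have exactly $K$ communities and nonsingular $\mathbf P$. For $r=1$, one may require $\mathbf P$ to be positive definite.*

When $K\le q$, the two rates take the common form
$$
\Psi_r=K\min\big\{1,(t/K)^{2/(r+2)}\big\},
$$
which gives the table in the Introduction. The range $K\le\sqrt q$ in part 3 contains the range allowed for the data-driven tests of [11].

For a pair of nodes and fixed $K$, Theorem 2 shows that $S\to\infty$ is by itself enough for consistent testing of the sharp null. The corresponding result of [11] also needs eigengaps, retained spikes of size $\gg q\sqrt{\log n}$, and the assumption on the retained share. On the other hand, [11] treats deterministic memberships and obtains exact limiting sizes, while the thresholds in (3) are conservative. Its group hypotheses use the maximum over pairs, whereas (2) uses the average.

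**Remark 1.** The models in part 3 have delocalized eigenvectors, but for diverging $K$ they do not satisfy the stronger assumption $\|(\mathbb E\boldsymbol\pi\boldsymbol\pi^T)^{-1}\|\lesssim K$. Part 1 applies under that assumption. We do not claim that it is optimal there.

### 3.3. Test statistics under degree heterogeneity

In the DCMM model, equal membership profiles mean proportional connection probabilities. Let $g_i=\int f(\xi_i,y)\,\nu(dy)$, and define $S=\mathrm{avg}\|\Lambda\mathbf w_{ij}\|^2$ and $A$ using
$$
\mathbf w_{ij}=g_j\phi(\xi_i)-g_i\phi(\xi_j).
$$
If $\mathbf P$ and $\mathbb E\vartheta^2\boldsymbol\pi\boldsymbol\pi^T$ are nonsingular and the $g_i$ are positive, then $S=0$ exactly when all profiles in $\mathcal M$ agree.

Let $\widehat g_i=(\theta n_0)^{-1}\sum_{l\in J}X_{il}$, and define $\widehat g_i'$ in the same way from $J'$. In $T_1$ and $T_{\mathbf a}$, replace the left factor $\mathbf Y^a_{ij}$ by
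$$
\sqrt{\gamma/\theta}\,\big(\widehat g_j\mathbf X[I_a,i]-\widehat g_i\mathbf X[I_a,j]\big),
$$
and the right factor by the same expression with $\widehat g'$.

**Theorem 3.** *Restrict the classes to models with $g_i\ge1/(2\mu)$ for all $i\in\mathcal M$. With the above definitions, Theorems 1 and 2 hold unchanged.*

Thus the $m$ unknown degree parameters do not affect the rate.

## 4. Roadmap of proofs and related works

Regard $S$ as the total mass of a measure that puts weight $\mathrm{avg}\,\lambda_k^2\mathbf w_{ij}(k)^2$ at $\lambda_k$. The squared difference of two rows of $\mathbf X$ does not estimate this mass, because a Bernoulli variable equals its own square. Paths that leave the group and return to it do estimate the moments of order $1,2,\dots$ of the measure. Among the weak spikes, the error at order $\ell$ is about $C^\ell\sqrt{n/m}$. We must therefore infer the mass from the higher moments. The rank limits how much mass can sit near zero, and a polynomial of degree $L$ resolves distances of order $L^{-2}$ from zero. Balancing these effects gives $\Psi_r$.

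The upper bound has two main difficulties. First, the strong spikes must be removed stably when there is no eigengap, which is the purpose of the ridge regression. Second, splitting the nodes into $B$ blocks inflates the variance of a path statistic by $B^\ell$, which would spoil the logarithmic factor. Averaging over sequences of blocks reduces this to $C^\ell$.

For the lower bound, the least favorable networks are generally far from Erdős–Rényi graphs, so a direct second moment comparison with that model is of no use. We change the coordinates of the group one spike at a time, revealing all other spikes to the statistician. Each step is a rank-one problem, and the triangle inequality over the steps turns out to be sharp.

Tests for given nodes under eigenvalue conditions appear in [3, 9, 10, 11]. Shen and Lu [22] obtain lower bounds for community properties of given groups in block models with pure memberships. Minimax theory for global tests, based on signed cycle counts, is developed in [7, 15]; see also [5]. Distances between the rows of a dense graphon are estimated from common neighbors in [14, 24]. To our knowledge, the minimax rate of a local test with growing rank and unrestricted spectrum was not known, even for a pair and a sharp null.

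Several tools are borrowed. Polynomial approximation and moment matching go back to [18] and [6]. Tradeoffs between tolerance and separation in multinomial and sequence models are studied in [8, 16]. The closest precedent for $T_2$ is the work of Kong and Valiant [17], who estimate explained variance in regression from higher moments through path statistics. Self-avoiding paths were used for community detection in [19, 13], and the dynamic program is that of color coding [1]. Second moment calculations for a single weak spike are standard since [20]. Lemma 3 is Hoeffding's representation [12] of an average over pairs as an average over the random couplings used in [11].

---

# Supplementary Material

## A. Moments of the test statistics

The results of this section are proved in Section C. Put
$$
\delta_n=\frac{\mu^2K}{n}+\frac{\log n}{q^2},\qquad \Xi=(\mathbf I+\Lambda^2)^{1/2}.
$$
Since $\gamma\le9B=O(\log n)$, Condition 1 gives $q\delta_n\to0$ and $\gamma\delta_n\log n\to0$.

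Let $\mathbf U_0$ have rows $\phi(\xi_l)^T/\sqrt n$ for $l\in I_0$. For $a\ge1$, let $\mathbf U_a$ have rows $\phi(\xi_l)^T/\sqrt b$ for $l\in I_a$. Given the positions, (1) shows that:

- $\mathbf Y^a_{ij}$ has mean $\mathbf U_a\Lambda\mathbf w_{ij}$ and independent entries of variance at most $2\gamma$;
- for distinct $a,a'\ge1$, the matrix $(\gamma/q)\mathbf X[I_a,I_{a'}]$ has mean $\mathbf U_a\Lambda\mathbf U_{a'}^T$ and independent entries of variance at most $\gamma/b$.

**Lemma 1.** *Let $\mathbf M=\Lambda\mathbf U_0^T\widehat{\mathbf V}$. With probability $1-o(1)$, we have $\widehat K\le K_0$ and $\Xi^2\preceq C(\mathbf I+\mathbf M\mathbf M^T)$.*

From now on we condition on the positions in $I_0$ and on $\mathbf X[I_0,I_0]$, and assume that these two conclusions hold. The block data $\mathcal B_a=((\xi_l)_{l\in I_a},\mathbf X[I_a,I_0])$ are then i.i.d. in $a$.

**Lemma 2.** *There is an event $\mathcal G_a$, determined by $\mathcal B_a$ and of probability at least $1-n^{-8}$, on which*
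$$
\|\mathbf U_a\|^2\le2,\qquad \|\mathbf Q_a^{1/2}\mathbf U_a\Xi\|\le C,\qquad \max_l(\mathbf I-\mathbf Q_a)_{ll}\le C\gamma\delta_n. \tag{A.1}
$$
*Conditionally on $\mathcal G_a$, for all unit vectors $\mathbf x,\mathbf y$,*
$$
\mathrm{var}(\mathbf x^T\Xi\mathbf U_a^T\mathbf Q_a\mathbf U_a\Xi\mathbf y)+\mathrm{var}(\mathbf x^T\mathbf U_a^T\mathbf U_a\mathbf y)\le C\gamma\delta_n. \tag{A.2}
$$

We also condition on all the events $\mathcal G_a$, which changes probabilities by $o(1)$. The $\mathcal B_a$ remain i.i.d. Given $\mathcal B=(\mathcal B_a)_a$, the edges between blocks and from $\mathcal M$ to the blocks are still independent with law (1). Under this conditioning, define
$$
\mathbf G=\mathbb E\,\mathbf U_1^T\mathbf Q_1\mathbf U_1,\qquad \Sigma=\mathbb E\,\mathbf U_1^T\mathbf U_1=\mathbf I+O(n^{-6}).
$$
Set $\mathbf C=\mathbf G^{1/2}\Lambda^{1/2}$ if $r=1$ and $\mathbf C=\mathbf G^{1/2}\Lambda\Sigma^{1/2}$ if $r=2$, and let $\mathbf N=\mathbf C\mathbf C^T$. By (A.1), $\|\mathbf N\|$ is bounded by an absolute constant. We take this constant as $\kappa$.

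Let $\mathsf m$ be the average over pairs of the spectral measures of $\mathbf N$ at the vectors $\mathbf u_{ij}=\mathbf G^{1/2}\Lambda\mathbf w_{ij}$. It is supported on $[0,\kappa]$, and its total mass $S'$ is at most $2S$. Moreover,
$$
\mathsf m([0,x])\le2xA\qquad(x\ge0). \tag{A.3}
$$
Indeed, $\mathbf u_{ij}=\mathbf C\mathbf v$ with $\mathbf v=\Lambda^{1/2}\mathbf w_{ij}$ for $r=1$ and $\mathbf v=\Sigma^{-1/2}\mathbf w_{ij}$ for $r=2$, and $\|\mathbf 1\{\mathbf N\le x\}\mathbf C\|^2\le x$.

**Lemma 3.** *Let $k_{ij}=k_{ji}$ be a function of the $i$th and $j$th of $m$ independent random objects. Then $\mathrm{var}(\mathrm{avg}\,k_{ij})\le(3/m)\,\mathrm{avg}\,\mathrm{var}(k_{ij})$.*

**Proposition 1.** *There are absolute constants $C$ and $C_1\ge e$ such that*
$$
\mathbb E(T_1-S+S')^2\le C\big(\gamma\delta_nS^2+\gamma^2\widehat K/m+\gamma S/m\big), \tag{A.4}
$$
$$
\mathbb ET_2=\int p\,d\mathsf m,\qquad \mathrm{sd}(T_2)\le C_1^L\big(\sqrt{n/m}+\sqrt{\delta_n}\,S\big). \tag{A.5}
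$$

## B. Proofs of Theorems 1–3

### B.1. Proof of Theorem 1

Either the regression explains half of $S$, and $T_1$ detects it, or (A.3) keeps a quarter of $S$ away from zero, and $T_2$ detects it.

We first show that
$$
c\min(1,L^2x)\le p(x)\le2\qquad(0\le x\le\kappa). \tag{B.1}
$$
Write $x=\kappa\sin^2\varphi$ with $0\le\varphi\le\pi/2$. Then
$$
p(x)=\frac2L\sum_{k=1}^L\sin^2(k\varphi)=1-\frac{\sin(L\varphi)\cos((L+1)\varphi)}{L\sin\varphi}.
$$
The upper bound is clear. If $L\sin\varphi\ge2$, then $p\ge1/2$. Otherwise $\varphi\le\pi/L$, and the terms with $k\le\max(1,L/2)$ contribute at least $cL^2\varphi^2$. This proves (B.1).

Choose $c_0=1/(4\log C_1)$, so that $C_1^L\le C(1+s_0\sqrt{m/n})^{1/4}$. Then
$$
C_1^L\sqrt{n/m}\le C\sigma,\qquad C_1^L\le C\min(\sqrt q,\sqrt\sigma),\qquad L^2t\asymp\sigma,\qquad t\ge c\sqrt{n/m}. \tag{B.2}
$$
Put $\tau=s_0+\sqrt{(\widehat K+1)/m}$. Since $\gamma\le C(1+s_0\sqrt{m/n})$, we have $\gamma\sqrt{(\widehat K+1)/m}\le C\tau$. Proposition 1 and $q\delta_n\to0$ now give
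$$
\{\mathbb E(T_1-S+S')^2\}^{1/2}\le o(S)+C\tau+C\sqrt{S\tau},\qquad \mathrm{sd}(T_2)\le C\sigma+o(S). \tag{B.3}
$$
If $S\le s_0$, then $S-S'\le s_0$ and $\mathbb ET_2\le4s_0$. Part 1 follows from Chebyshev's inequality when $C_*$ is large.

Now assume (4), with $C_2$ large compared with $C_*$. Then $S\ge C_2\tau$. If $S'\le S/2$, then (B.3) shows that $T_1$ exceeds its threshold with probability at least $1-\alpha/2$.

Suppose instead that $S'>S/2$. Taking $x=\kappa$ in (A.3) gives $S<4\kappa A$. For $C_2>4\kappa$, condition (4) then forces $t<A$ and $S\ge C_2(s_0+\sqrt{At})$. By (B.2), both $S$ and $L^2S^2/A$ are at least $cC_2\sigma$.

By (A.3), $\mathsf m$ has mass at least $S/4$ above $S/(8A)$. Hence (B.1) yields
$$
\mathbb ET_2\ge cS\min(1,L^2S/A)\ge cC_2\sigma. \tag{B.4}
$$
It remains to compare this with the second term in (A.5). For $r=1$,
$$
\mathbf w_{ij}^T\Lambda\mathbf w_{ij}=q\{f(\xi_i,\xi_i)+f(\xi_j,\xi_j)-2f(\xi_i,\xi_j)\}\le2q .
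$$
For $r=2$, we have $A\le4\mu K\le4\mu q$. Thus $A\delta_n\to0$ in both cases. By (B.2), $C_1^L\sqrt{\delta_n}$ is both $o(1)$ and $o(\sqrt{\sigma/A})$, while $L^2S/A\ge c\sqrt{\sigma/A}$. So $\mathrm{sd}(T_2)\le C\sigma+o(\mathbb ET_2)$. Chebyshev's inequality and (B.4) complete the proof. $\square$

### B.2. Proof of part 1 of Theorem 2

We check (4). For $r=2$, the bound $A\le4\mu K$ gives $\min(A,\sqrt{At})\le4\mu\Psi_2$.

For $r=1$, the preceding proof and the Cauchy–Schwarz inequality give $A\le\min(2q,\sqrt{4\mu KS})$. If $S$ is a large multiple of $K$ or of $q$, then $A/S$ is small. If $S$ is a large multiple of $K^{1/3}t^{2/3}$ or of $(qt)^{1/2}$, then $At/S^2$ is small.

Finally, $K_0\le\min(K,q)$. For $r=1$ this uses $\sum_k\lambda_k=q\,\mathbb Ef(\xi,\xi)\le q$. Together with $t\ge c\sqrt{n/m}$, it gives $\sqrt{(K_0+1)/m}\le C\Psi_r$. $\square$

### B.3. Proof of parts 2 and 3 of Theorem 2

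We build two priors from independent rank-one layers. The nodes outside $\mathcal M$ take part in every layer under both priors. The priors differ only in which layers the group takes part in.

*Step 1: parameters.* Let $s_0<s_1\le c_*\Psi_r$, where $c_*$ is small. Put
$$
K'=\min\big\{K-1,\lfloor10^{-5}q^2/s_1\rfloor\big\},\qquad \epsilon=\sqrt{5s_1/K'} .
$$
Since $\Psi_r\le\min(K,q)$, we have $K'\ge1$, and $K'=K-1$ when $K\le q$. Also $\epsilon\le C\max(\sqrt{s_1/K},s_1/q)$. The definition of $\Psi_r$ then gives
$$
\epsilon\le C\sqrt{c_*},\qquad K'\epsilon\le q/100,\qquad K'\epsilon^{2+r}=5s_1\epsilon^r\le Cc_*t. \tag{B.5}
$$
Let $D=0$ if $s_0\le\sqrt{n/m}$, and $D=\lceil\log(e+s_0\sqrt{m/n})\rceil$ otherwise. In both cases,
$$
tD^2\le Cs_0,\qquad te^{-D}\le2\sqrt{n/m}. \tag{B.6}
$$
Since $s_0<s_1$, it follows that $\epsilon^rD^2\le Cc_*$.

*Step 2: the law of a layer.* Let $x_0=\epsilon^r$ and $x_i=100^{-r}i^2/D^2$ for $1\le i\le D$. For small $c_*$, we have $\epsilon\le1/100$ and $x_0<x_i$. Lagrange interpolation at $0,x_1,\dots,x_D$ gives
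$$
x_0^k=\sum_{i=1}^D\omega_ix_i^k\quad(1\le k\le D),\qquad \omega_i=\frac{x_0}{x_i}\prod_{1\le j\le D,\ j\ne i}\frac{x_j-x_0}{x_j-x_i}.
$$
The weights satisfy
$$
|\omega_i|\le\frac{x_0}{x_i}\prod_{j\neq i}\frac{j^2}{|j^2-i^2|}=\frac{x_0}{x_i}\cdot\frac{2(D!)^2}{(D-i)!\,(D+i)!}\le\frac{2x_0}{x_i}.
$$
Hence $\sum_i|\omega_i|\le C\epsilon^rD^2\le1/100$. When $D=0$, all these sums are empty.

Define a random strength $\lambda$ and type $\chi\in\{0,1\}$ by
$$
(\lambda,\chi)=\begin{cases}(\epsilon,1)&\text{with probability }1/Z,\\ (x_i^{1/r},\mathbf 1\{\omega_i<0\})&\text{with probability }|\omega_i|\,\epsilon^2x_i^{-2/r}/Z,\end{cases}
$$
where the normalizing constant $Z$ lies in $[1,1.01]$. If $r=2$, multiply $\lambda$ by an independent uniform sign. Then $|\lambda|\le1/100$ and $\mathbb E|\lambda|\le1.01\epsilon$.

For $\ell\ge3$, let $\Delta_\ell=\mathbb E\,\lambda^\ell(2\chi-1)$. This vanishes unless $\ell=2+rk$ for an integer $k\ge1$, and then it equals $Z^{-1}\epsilon^2(x_0^k-\sum_i\omega_ix_i^k)$. Therefore
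$$
\Delta_{2+rk}=0\quad(k\le D),\qquad |\Delta_{2+rk}|\le(1+2D)\,\epsilon^{2+r}100^{-r(k-1)}\quad(k>D). \tag{B.7}
$$

*Step 3: the priors.* Draw $K'$ independent copies $(\lambda_k,\chi_k)$. Let $\Omega=\{-1,0,1\}^{K'}$, let $\nu$ be uniform on $\{-1,1\}^{K'}$, and put
$$
f(x,y)=\frac12+\frac1q\sum_{k=1}^{K'}\lambda_kx(k)y(k).
$$
Under prior $z\in\{0,1\}$, for each $i\in\mathcal M$, the coordinate $\xi_i(k)$ is an independent uniform sign if $\chi_k=z$, and is zero otherwise.

By (B.5) and Chernoff's bound, $\sum_k|\lambda_k|\le q/8$ except with probability at most $e^{-q/10}$. On this event the model lies in $\mathcal F_r$, with $\phi(x)=(1,x^T)^T$. Off this event, truncate $f$ to $[0,1]$ so that the graph is defined.

We have $S=\sum_k\lambda_k^2\,\mathrm{avg}\{\xi_i(k)-\xi_j(k)\}^2$. Under prior 0, this is zero if $D=0$. If $D\ge1$, its mean is at most
$$
2K'\epsilon^2\sum_i|\omega_i|\le Cc_*tD^2\le Cc_*s_0 .
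$$
So $S\le s_0$ with probability at least $1-Cc_*$.

Under prior 1, keep only the layers with $|\lambda_k|=\epsilon$. This gives $S\ge4K'\epsilon^2V=20s_1V$ for a variable $V\in[0,1]$ with mean $1/(2Z)\ge0.49$. Hence $\mathbb P\{S\ge s_1\}\ge\mathbb P\{V\ge0.05\}\ge0.44$.

*Step 4: switching one layer.* Let $\mathbb P_k$ be the law of the graph when the first $k$ layers follow the rule of prior 1 and the others follow that of prior 0. To compare $\mathbb P_{k-1}$ and $\mathbb P_k$, condition on the strengths, types and node coordinates of all layers other than $k$. These variables have the same law under both measures.

Except with probability $e^{-q/10}$, they give baseline edge probabilities $h_e\in[3\theta/8,5\theta/8]$, and no truncation occurs whatever layer $k$ is. Let $\mathbb Q$ be the product law with these probabilities, and put
$$
\eta_e=\frac{X_e-h_e}{\sqrt{h_e(1-h_e)}},\qquad \rho_e=\frac{\theta/q}{\sqrt{h_e(1-h_e)}}\le\sqrt{8/n}.
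$$
When layer $k$ follows rule $z$, the likelihood ratio with respect to $\mathbb Q$ is
$$
\mathcal L_z=\mathbb E\prod_{e=\{i,j\}}\{1+\lambda_k\xi_i(k)\xi_j(k)\rho_e\eta_e\},
$$
where the expectation is over layer $k$ only.

Expand the product over edge sets $F$. Only those $F$ in which every degree is even survive. If $F$ avoids $\mathcal M$, its coefficient does not depend on $z$. If $F$ touches $\mathcal M$, the coefficient of $\prod_{e\in F}\rho_e\eta_e$ is $\mathbb E\,\lambda^{|F|}\mathbf 1\{\chi=z\}$.

An even graph is an edge-disjoint union of cycles. Listing the cycles, with the first one starting in $\mathcal M$, shows that at most $2^\ell mn^{\ell-1}$ even graphs with $\ell$ edges touch $\mathcal M$. None exists for $\ell<3$. The products $\prod_{e\in F}\eta_e$ are orthonormal under $\mathbb Q$, so
$$
\mathbb E_{\mathbb Q}(\mathcal L_1-\mathcal L_0)^2\le\frac mn\sum_{\ell\ge3}16^\ell\Delta_\ell^2 .
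$$
By (B.7) and the Cauchy–Schwarz inequality,
$$
\mathrm{TV}(\mathbb P_{k-1},\mathbb P_k)\le C\sqrt{m/n}\;\epsilon^{2+r}e^{-D}+e^{-q/10}.
$$
Summing over $k$ and using (B.5) and (B.6) gives $\mathrm{TV}(\mathbb P_0,\mathbb P_{K'})\le Cc_*+o(1)$. With Step 3, every test has risk at least $0.44-Cc_*-o(1)\ge1/3$. This proves part 2.

*Step 5: mixed membership form.* If $K\le\sqrt q$, then $K'=K-1$. For $x\in\Omega$, let $\boldsymbol\pi(k)=\{1+x(k)\}/(2K')$ for $k\le K'$, and give the remaining mass to community $K$. Then $x(k)=\mathbf v_k^T\boldsymbol\pi$ with $\mathbf v_k=2K'\mathbf e_k-\mathbf 1$. Thus $f=\boldsymbol\pi^T\mathbf P\boldsymbol\pi'$ with
$$
\mathbf P=\tfrac12\mathbf 1\mathbf 1^T+q^{-1}\sum_k\lambda_k\mathbf v_k\mathbf v_k^T .
$$
Its entries are within $5K^2/(100q)\le0.05$ of $1/2$. The vectors $\mathbf 1,\mathbf v_1,\dots,\mathbf v_{K'}$ form a basis and no $\lambda_k$ vanishes. So $\mathbf P$ is nonsingular, and it is positive definite when $r=1$. This proves part 3. $\square$

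### B.4. Proof of Theorem 3

In the models of Section B.3, every $g_i$ equals $1/2$. The new $S$ is then one quarter of the old one, and the lower bounds follow.

For the upper bounds, we still have $S\le q^2$, $\|\mathbf w_{ij}\|^2\le4\mu K$ and $\mathbf w_{ij}^T\Lambda\mathbf w_{ij}\le2q$. It therefore suffices to extend Proposition 1. Two changes to its proof in Section C.4 are needed.

First, add the positions in $J\cup J'$ to $\mathcal B$. Write $\mathbb E(\widehat g_i\mid\mathcal B)=g_i+\varepsilon_i$, and let $\widetilde{\mathbf w}_{ij}$ be $\mathbf w_{ij}$ with these weights in place of $g_i,g_j$. Then
$$
g_i(\widetilde{\mathbf w}_{ij}-\mathbf w_{ij})=\varepsilon_i\mathbf w_{ij}-(g_j\varepsilon_i-g_i\varepsilon_j)\phi(\xi_i).
$$
The two coefficients on the right are centered sample means, with variances at most $1/n_0$ and $\|\Lambda\mathbf w_{ij}\|^2/(q^2n_0)$. Since $\|\Lambda\phi(\xi_i)\|\le q$,
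$$
\mathbb E\widetilde{\mathbf w}_{ij}=\mathbf w_{ij},\qquad \mathbb E\|\Lambda(\widetilde{\mathbf w}_{ij}-\mathbf w_{ij})\|^2\le C\delta_n\|\Lambda\mathbf w_{ij}\|^2. \tag{B.8}
$$
The same holds for the independent copy $\widetilde{\mathbf w}'_{ij}$ built from $J'$. In the conditional means of the statistics given $\mathcal B$, these two vectors replace the left and right copies of $\mathbf w_{ij}$. They are independent of each other and of the blocks, so the expectations are unchanged. By (B.8), they add two Efron–Stein terms of the order already present, and $\mathbb E\|\Lambda\widetilde{\mathbf w}_{ij}\|^2\|\Lambda\widetilde{\mathbf w}'_{ij}\|^2\le4\|\Lambda\mathbf w_{ij}\|^4$.

Second, given $\mathcal B$, write the left factor as $\mathbf y+\mathbf d+\boldsymbol\zeta$. Here $\mathbf y=\mathbf U_a\Lambda\widetilde{\mathbf w}_{ij}$, and $\mathbf y+\mathbf d$ is the conditional mean given also $\widehat g$. Since $\mathrm{var}(\widehat g_i\mid\mathcal B)\le9/q^2$, the vector $\mathbf d$ is centered with $\mathbb E\|\mathbf d\|^2\le C$. Given $\widehat g$, the entries of $\boldsymbol\zeta$ are independent and centered, with variance at most $\gamma(\widehat g_i^2+\widehat g_j^2)$.

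Decompose the right factor as $\mathbf y'+\mathbf d'+\boldsymbol\zeta'$ in the same way. Since $\widehat g$ and $\widehat g'$ are independent and $\Gamma$ has zero diagonal, the eight terms of the bilinear form other than $\mathbf y^T\Gamma\mathbf y'$ are centered. Each has second moment at most
$$
C\big(\gamma^2\|\Gamma\|_F^2+\gamma\|\Gamma^T\mathbf y\|^2+\gamma\|\Gamma\mathbf y'\|^2\big).
$$
This replaces (C.1). Lemma 3 still applies, because the rows of the group are conditionally independent. $\square$

## C. Proofs of Proposition 1 and the lemmas

### C.1. Technical preparations

We use four standard facts.

**(a)** A symmetric $N\times N$ matrix with independent centered entries, of variance at most $1/N$ and magnitude at most $(\log N)^{-2}$, has norm at most $2+o(1)$ with probability $1-o(1)$ [2, Theorem 2.6 and (2.4)].

**(b)** Consider a sum of independent positive semidefinite matrices of order at most $n$, each of norm at most $\varepsilon$. If the mean of the sum has norm at most 1, then the sum is within $1/100$ of its mean in norm, except with probability $2ne^{-c/\varepsilon}$. This follows from the matrix Bernstein inequality [23].

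**(c)** A convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $u$ with probability at most $e^{-u^2/2}$ [4, Theorem 6.10].

**(d)** (Efron–Stein) If $G$ is a function of independent variables and $G_l$ does not depend on the $l$th one, then $\mathrm{var}(G)\le\sum_l\mathbb E(G-G_l)^2$ [4, Theorem 3.1].

### C.2. Proofs of Lemmas 1 and 3

By (b), $\mathbf I/10\preceq\mathbf U_0^T\mathbf U_0\preceq\mathbf I$ with probability $1-o(1)$. Apply (a) given the positions, noting that the missing diagonal has norm at most $1/q$. With probability $1-o(1)$,
$$
\|q^{-1}\mathbf X[I_0,I_0]-\mathbf U_0\Lambda\mathbf U_0^T\|\le3 .
$$
Weyl's inequality gives $\widehat K\le K_0$. Also $\|\mathbf U_0\Lambda\mathbf U_0^T(\mathbf I-\widehat{\mathbf V}\widehat{\mathbf V}^T)\|\le7$, so $\|\Lambda\mathbf U_0^T(\mathbf I-\widehat{\mathbf V}\widehat{\mathbf V}^T)\|^2\le490$. Therefore
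$$
\Lambda^2/10\preceq\Lambda\mathbf U_0^T\mathbf U_0\Lambda\preceq\mathbf M\mathbf M^T+490\,\mathbf I,
$$
which proves Lemma 1.

For Lemma 3, center each $k_{ij}$. Then $\mathrm{avg}\,k_{ij}$ is the expectation, over a uniformly random coupling of the nodes, of a mean of $\lfloor m/2\rfloor\ge m/3$ independent terms. Jensen's inequality gives the bound. $\square$

### C.3. Proof of Lemma 2

The regression is stable because every row has small leverage. Drop the index $a$ and write $\mathbf F=\mathbf U\mathbf M+\mathbf Z$. The rows of $(\mathbf U,\mathbf Z)$ are i.i.d., with $\mathbb E\mathbf U^T\mathbf U=\mathbf I$ and $\mathbb E\mathbf Z^T\mathbf Z\preceq\mathbf I$.

We have $\|\mathbf U(l)\|^2\le\mu K/b\le\gamma\delta_n$. By (c), except with probability $n^{-10}$,
$$
\|\mathbf Z(l)\|\le\sqrt\gamma\big(\sqrt{K/n}+\sqrt{20\log n}/q\big)\le C\sqrt{\gamma\delta_n}.
$$
Let $\mathcal G$ be the event that this holds for every $l$, that $\mathbf I/2\preceq\mathbf U^T\mathbf U\preceq2\mathbf I$, and that $\|\mathbf Z\|^2\le2$. Apply (b), truncating the rows of $\mathbf Z$ at the above level. Since $\gamma\delta_n\log n\to0$, we get $\mathbb P(\mathcal G)\ge1-n^{-8}$.

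On $\mathcal G$, every vector $\mathbf y$ satisfies $\|\mathbf M\mathbf y\|^2\le2\|\mathbf U\mathbf M\mathbf y\|^2\le4\|\mathbf F\mathbf y\|^2+8\|\mathbf y\|^2$. Hence
$$
|\mathbf F(l)\mathbf y|^2\le C\gamma\delta_n\,\mathbf y^T(\mathbf I+\mathbf F^T\mathbf F)\mathbf y .
$$
Since $\mathbf I-\mathbf Q=\mathbf F(\mathbf I+\mathbf F^T\mathbf F)^{-1}\mathbf F^T$, this gives the last bound in (A.1).

Let $\mathbf x$ be a unit vector. Put $\mathbf x_0=(\mathbf I+\mathbf M\mathbf M^T)^{-1}\Xi\mathbf x$ and $\mathbf x_1=\mathbf M^T\mathbf x_0$. Then $\Xi\mathbf x=\mathbf x_0+\mathbf M\mathbf x_1$, and Lemma 1 gives $\|\mathbf x_0\|^2+\|\mathbf x_1\|^2\le C$. Consequently
$$
\mathbf v:=\mathbf U\Xi\mathbf x=\mathbf v_0+\mathbf F\mathbf x_1,\qquad \mathbf v_0=\mathbf U\mathbf x_0-\mathbf Z\mathbf x_1 .
$$
On $\mathcal G$, we have $\|\mathbf v_0\|\le C$ and $\|\mathbf v_0\|_\infty^2\le C\gamma\delta_n$. Since $\|\mathbf Q^{1/2}\mathbf F\|\le1$, we get $\|\mathbf Q^{1/2}\mathbf v\|\le C$, which completes (A.1). Furthermore,
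$$
\mathbf Q\mathbf v=\mathbf v_0+\mathbf F(\mathbf I+\mathbf F^T\mathbf F)^{-1}(\mathbf x_1-\mathbf F^T\mathbf v_0).
$$
The leverage bound and the Cauchy–Schwarz inequality then give $\|\mathbf Q\mathbf v\|_\infty^2\le C\gamma\delta_n$.

Let $G=\mathbf v^T\mathbf Q\mathbf v$, and let $G_l$ be the same quantity with row $l$ deleted. By the Schur complement formula,
$$
G-G_l=(\mathbf Q\mathbf v)_l^2/Q_{ll}.
$$
On $\mathcal G$ we have $Q_{ll}\ge1/2$, so
$$
\sum_l(G-G_l)^2\le4\|\mathbf Q\mathbf v\|_\infty^2\|\mathbf Q\mathbf v\|^2\le C\gamma\delta_n .
$$
Off $\mathcal G$, use $0\le G_l\le G\le\mu K(1+q^2)\le n^2$. By (d), $\mathrm{var}(G)\le C\gamma\delta_n$.

The variable $\|\mathbf U\mathbf x\|^2$ has mean 1 and is a sum of independent terms in $[0,\gamma\delta_n]$, so its variance is at most $\gamma\delta_n$. Conditioning on $\mathcal G$ at most doubles these variances. Polarization gives (A.2). $\square$

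### C.4. Proof of Proposition 1

We separate three sources of randomness: the rows of the group, the block data, and the edges between blocks.

*Rows of the group.* Let $\Gamma$ be a fixed matrix with zero diagonal. If $\mathbf Y$ has mean $\mathbf y$ and independent entries of variance at most $2\gamma$, then
$$
\mathbb E\mathbf Y^T\Gamma\mathbf Y=\mathbf y^T\Gamma\mathbf y,\qquad \mathrm{var}(\mathbf Y^T\Gamma\mathbf Y)\le C\big(\gamma^2\|\Gamma\|_F^2+\gamma\|\Gamma\mathbf y\|^2+\gamma\|\Gamma^T\mathbf y\|^2\big). \tag{C.1}
$$
By Lemma 3, averaging over pairs gains a factor $3/m$. This applies also to $\Gamma_{\mathbf a}$, viewed as an off-diagonal block on $I_{a_0}\cup I_{a_\ell}$.

*Proof of (A.4).* The matrix $(\mathbf I-\mathbf Q_1)^\circ$ has norm at most 1 and squared Frobenius norm at most $\widehat K$. So $\mathrm{var}(T_1\mid\mathcal B)\le C(\gamma^2\widehat K+\gamma S)/m$. With $\mathbf y_{ij}=\mathbf U_1\Lambda\mathbf w_{ij}$, (A.1) gives
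$$
\mathbb E(T_1\mid\mathcal B)=\mathrm{avg}\big(\|\mathbf y_{ij}\|^2-\mathbf y_{ij}^T\mathbf Q_1\mathbf y_{ij}\big)+O(\gamma\delta_nS).
$$
The average has mean $S-S'+O(n^{-6}S)$. By (A.2) and Minkowski's inequality, its standard deviation is at most $C\sqrt{\gamma\delta_n}\,S$. This proves (A.4).

*Block data.* Fix $\ell=rk$ with $1\le k\le L$, and put $\mathbf G_s=\mathbf U_{a_s}^T\widetilde{\mathbf Q}_s\mathbf U_{a_s}$. Then
$$
\mathbb E(T_{\mathbf a}\mid\mathcal B)=\mathrm{avg}\,\mathbf w_{ij}^T\Lambda\mathbf G_0\Lambda\mathbf G_1\cdots\Lambda\mathbf G_\ell\Lambda\mathbf w_{ij}. \tag{C.2}
$$
The $\mathbf G_s$ are independent, with mean $\mathbf G$ when $r$ divides $s$ and mean $\Sigma$ otherwise. Thus $\mathbb ET_{\mathbf a}=\mathrm{avg}\,\mathbf u_{ij}^T\mathbf N^k\mathbf u_{ij}$, which gives the formula for $\mathbb ET_2$.

Let $\Xi_s=\Xi$ when $r$ divides $s$, and $\Xi_s=\mathbf I$ otherwise. Then $\|\Xi_s\mathbf G_s\Xi_s\|\le C$ and $\|\Xi_{s-1}^{-1}\Lambda\Xi_s^{-1}\|\le1$. With all factors but $\mathbf G_s$ fixed, each summand of (C.2) is therefore a bilinear form in $\Xi_s\mathbf G_s\Xi_s$, evaluated at vectors of norm at most $C^\ell\|\Lambda\mathbf w_{ij}\|$. Here and below, fixed powers of $\gamma\le36L$ are absorbed into $C^L$. By (A.2), (d) and Minkowski's inequality,
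$$
\mathrm{var}\{\mathbb E(T^{(\ell)}\mid\mathcal B)\}\le C^L\delta_nS^2. \tag{C.3}
$$

*Edges between blocks.* Condition on $\mathcal B$. For two sequences $\mathbf a$ and $\mathbf a'$, let $e(\mathbf a,\mathbf a')$ be the number of unordered pairs of blocks that are consecutive in both. Each statistic is linear in each of its between-block matrices. The covariance of $T_{\mathbf a}$ and $T_{\mathbf a'}$ is therefore unchanged if every between-block matrix that they do not share is replaced by its mean.

After this replacement, $\Gamma_{\mathbf a}$ becomes
$$
\Gamma=\widetilde{\mathbf Q}_0^{1/2}\mathbf R_1\cdots\mathbf R_\ell\widetilde{\mathbf Q}_\ell^{1/2},\qquad \mathbb E\mathbf R_s=\widetilde{\mathbf Q}_{s-1}^{1/2}\mathbf U_{a_{s-1}}\Lambda\mathbf U_{a_s}^T\widetilde{\mathbf Q}_s^{1/2}.
$$
The $\mathbf R_s$ are independent, and only $e=e(\mathbf a,\mathbf a')$ of them are random. At least one of $s-1$ and $s$ is divisible by $r$, so $\|\mathbb E\mathbf R_s\|\le C$ by (A.1). For a random factor and unit vectors $\mathbf x,\mathbf y$,
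$$
\mathbb E\|\mathbf R_s\mathbf x\|^2+\mathbb E\|\mathbf R_s^T\mathbf x\|^2\le C\gamma,\qquad \mathrm{var}(\mathbf x^T\mathbf R_s\mathbf y)\le\gamma/b .
$$
Iterating the first bound, and using (d) for the variance, gives
$$
\mathbb E\|\Gamma\mathbf x\|^2+\mathbb E\|\Gamma^T\mathbf x\|^2\le C^L\gamma^e,\qquad \mathbb E\|\Gamma\|_F^2\le C^L\gamma^eb,\qquad \mathrm{var}(\mathbf x^T\Gamma\mathbf y)\le C^L\gamma^e/b .
$$
Combine these with (C.1), Lemma 3, $S\le n$ and the Cauchy–Schwarz inequality:
$$
|\mathrm{cov}(T_{\mathbf a},T_{\mathbf a'}\mid\mathcal B)|\le C^L\gamma^{e(\mathbf a,\mathbf a')}\big(n/m+S^2/n\big).
$$

Now fix $\mathbf a$ and draw $\mathbf a'$ uniformly, one block at a time. Each step has at least $B/2$ choices, of which at most two create a shared pair. The mean of $\gamma^{e(\mathbf a,\mathbf a')}$ is thus at most $(1+4\gamma/B)^\ell\le37^\ell$. Together with (C.3), this gives
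$$
\mathrm{var}(T^{(\ell)})\le C^L(n/m+\delta_nS^2).
$$
Finally, the Chebyshev recursion and $\kappa\ge1$ give $\sum_k|p_k|\le C^L$. Minkowski's inequality now yields (A.5). $\square$
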